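# Predicting learning curves from a vanishing portion of the training data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the accuracy a learner will reach on a whole training data base can be predicted from a vanishing random portion of it, without modeling the data, the learning technique or the shape of the curve. Two leave-one-out conditions are enough: each prediction is sensitive to the deletion of at most $k$ individual training items, and no single deletion affects more than a fraction $\beta$ of the predictions. From a fraction $p$ of the data base, an explicit formula in the observed accuracies then has error at most $4(k\beta)^{p^{41k}/20}$. A lower bound of the same form, with $p^{k}$ in place of $p^{41k}$, holds even for methods that know the learner and inspect the portion itself. The smallest usable fraction is therefore $(\ln 1/\beta)^{-\Theta(1/k)}$.

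We also determine exactly how far the first condition can be relaxed. Suppose that a share of at most $\eta(K)$ of the predictions can be sensitive to more than $K$ items. If $\sum_K K^{-2}\ln\ln(e/\eta(K))$ diverges, every initial stretch of the curve determines the final accuracy stably. If it converges, no proper initial stretch does, even for increasing and concave curves. The key is a new switching lemma for set functions whose sensitivity is bounded in one direction only, which shows that such learning curves are bounded on a complex region that depends only on $k$.

## 1. Introduction

Annotation and training account for much of the cost of building a part-of-speech (POS) tagger, and of many other tools based on machine learning. Both would be cheaper if a small part of a corpus told us what the whole will deliver. We could then compare systems early and stop when little remains to be gained.

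Vilares, Darriba and Ribadas (2017) set out this goal in a demanding form. Given a scrambled training data base, they want to estimate the learning curve on all of it from the results on a portion, whatever the learning technique. They ask for *correctness*, meaning a proved guarantee, for a *proximity criterion* that halts training within a chosen distance of the final accuracy, and for *robustness* against departures from the working hypotheses. Their proposal assumes increasing and concave curves, fits power laws to growing prefixes, and performs well on a wide range of taggers.

Hypotheses on shape cannot carry such a guarantee, since two concave curves may agree up to a point and then separate. The question is which property of a learner ties the unobserved part of its curve to the observed one, and over what distance. We show that it suffices to limit the number of training items on which a single prediction can hinge.

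Section 2 reviews earlier work and summarizes the results. Section 3 gives the formal framework, and Section 4 proves correctness and robustness. Section 5 builds a family of test systems, which Section 6 uses to establish the limits of prediction. Section 7 concludes.

## 2. The state of the art

### 2.1. Working on correctness

The usual practice is to fit a parametric family and extend it (Cortes et al., 1994; Viering and Loog, 2023), or to stop when the observed slope is small (Provost et al., 1999). The operational criterion of Vilares et al. (2017) measures the gain left on the fitted curve, which need not be the gain left on the true one. Any classifier can be given a monotone curve (Bousquet et al., 2022), but monotonicity does not determine its later values.

The guarantees we know of concern particular models. Kong and Valiant (2018) estimate the performance of the best linear predictor from few samples. Wang and Xu (2027) find the stability exponent for extrapolating the bias curve of ridge regression, and Brown and Grabovsky (2024) treat completely monotone functions. These last two results are instances of analytic continuation, which is well understood once a complex domain and a bound on it are known (Trefethen, 2020). For a learner that comes without a formula, the difficulty is to find such a domain.

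### 2.2. Working on robustness

Leave-one-out stability is a classical route to estimating the error at the current sample size (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). The sampling lemma of Gärtner and Welzl (2001) relates the number of items whose deletion matters to the effect of one insertion. In our terms, it controls the first derivative of the curve. Extrapolation requires control of all derivatives.

For Boolean functions of sensitivity $s$, Gopalan et al. (2016a) prove noise stability at every point. Gopalan et al. (2016b) prove a switching lemma around a uniformly random point, and Huang (2019) bounds the degree by $s^2$. The last two results limit the effect of insertions as well as deletions. Learners do not satisfy that requirement. A nearest-neighbour prediction can be changed by only one deletion, but by arbitrarily many insertions, and its degree is unbounded.

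### 2.3. An overview for the NLP domain

Power laws have empirical support in machine translation (Kolachina et al., 2012), and can be derived for memorization under Zipf's law (Hutter, 2021). The closest distribution-free theory concerns vocabulary growth. Following Good and Toulmin (1956), it is known that $n$ tokens predict the number of distinct words in up to about $n\ln n$ tokens, and no further (Orlitsky et al., 2016; Valiant and Valiant, 2016). Finite populations are treated by Wu and Yang (2018) and Polyanskiy and Wu (2019). This is the learning curve of one particular learner, the lexicon that memorizes the words it has seen.

### 2.4. Our contribution

To our knowledge, we give the first extrapolation guarantee that depends on neither the data distribution nor the form of the learner. With $k$ and $\beta$ as in Definition 4, the results are the following.

- **Shape.** The learning curve is bounded on a complex region that depends only on $k$ (Theorem 4). This follows from a switching lemma that holds at every base point and needs only one-sided sensitivity (Theorem 3).
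- **Correctness.** For $p^k\le 1/4$, $k\beta<1$ and $1/\beta\in\mathbb N$, the least worst-case root mean square error $\mathcal E$ in predicting the final accuracy from a fraction $p$ satisfies
$$\tfrac1{72}\,(\beta/2)^{160\,p^{k}}\;\le\;\mathcal E\;\le\;4\,(k\beta)^{p^{41k}/20}$$
(Theorems 5 and 9). The upper bound holds for all $p<1$ and yields a proximity criterion (Theorem 6).
- **Robustness.** When $k$ varies among predictions, the divergence of one series is necessary and sufficient for prediction from the curve (Theorems 7 and 10).

## 3. The formal framework

### 3.1. The mathematical support

We write $\mathbb N=\{1,2,\dots\}$ and $\|Y\|_2=(\mathbb E\,Y^2)^{1/2}$. Each element $i$ of a finite set $V$ receives an independent *mark* $u_i$, uniform on $[0,1]$, and we put $V_s:=\{i\in V: u_i\le s\}$. Almost surely the marks are positive and distinct.

**Definition 1.** A function $g:2^V\to[-1,1]$ has *upward sensitivity at most* $k\in\mathbb N$ if, for each $U\subseteq V$, at most $k$ elements $i\notin U$ satisfy $g(U\cup\{i\})\ne g(U)$. Such an element is *sensitive at* $U$. The *Möbius coefficients* of $g$ are
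$$c_T(g):=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(U),\qquad\text{so that}\qquad g(U)=\sum_{T\subseteq U}c_T(g).$$

If $K\subseteq B\subseteq V$, the restriction $g_K(U):=g(K\cup U)$, defined for $U\subseteq V\setminus B$, inherits the bound on upward sensitivity.

**Definition 2.** For $\kappa\ge1$, the *petal* of order $\kappa$ is $\Omega_\kappa:=\{w^{1/\kappa}: w\in\mathbb C,\ |w-1|<1\}$, with the principal branch.

The petal contains $(0,1]$, lies in the sector $|\arg x|<\pi/(2\kappa)$, and is closed under multiplication by numbers in $(0,1]$. We use four classical results.

- **Harris (1960).** If $q<1$, the family $\mathcal F\subseteq2^V$ is nonempty and closed under taking subsets, and $h$ is nondecreasing, then $\mathbb E[h(V_q)\mid V_q\in\mathcal F]\le\mathbb E\,h(V_q)$.
- **Efron and Stein (1981).** For any real $h$, we have $\operatorname{Var}h(V_q)\le\mathbb E\sum_{i\in V_q}\big(h(V_q)-h(V_q\setminus\{i\})\big)^2$.
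- **Hardy** (see Duren, 1970). If $G(z)=\sum_m\gamma_mz^m$ is holomorphic for $|z|<1$, then $\sum_{m\ge1}|\gamma_m|\le\frac12\sup_{\rho<1}\int_{-\pi}^{\pi}|G'(\rho e^{i\vartheta})|\,d\vartheta$.
- **Ingham (1934).** Let $\theta:[0,\infty)\to(0,\infty)$ be nonincreasing with $\int_1^\infty\theta(\xi)\,d\xi/\xi<\infty$, and let $l>0$. Then some nonzero continuous $\psi$ vanishes outside $(-l,l)$ and satisfies $|\hat\psi(\xi)|\le e^{-|\xi|\theta(|\xi|)}$, where $\hat\psi(\xi)=\int\psi(v)e^{-i\xi v}dv$. After shrinking $l$, translating and taking a real or imaginary part, we may assume that $\psi$ is real and $\psi(0)\neq0$.

### 3.2. The working hypotheses

The data base is an arbitrary finite set, whose items may be whole sentences. The only randomness comes from scrambling it, which we do by sorting the items by their marks.

**Definition 3.** A *learning system* consists of a finite training data base $\mathcal D$, a probability measure $\mu$ on test items $t$, and scores $f_t(S)\in[0,1]$, measurable in $t$, obtained on $t$ after training on $S\subseteq\mathcal D$. Its *accuracy* and its *learning curve* are
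$$\operatorname{Ac}(S):=\int f_t(S)\,d\mu(t),\qquad \mathcal A(x):=\mathbb E\operatorname{Ac}(\mathcal D_x),\quad x\in[0,1].$$

Thus $\mathcal A$ is a polynomial of degree at most $|\mathcal D|$, and $\mathcal A(1)=\operatorname{Ac}(\mathcal D)$ is the final accuracy. We call $x$ a *level*.

**Definition 4.** An item $i\in S$ is a *pivot* of $t$ in $S$ if $f_t(S\setminus\{i\})\ne f_t(S)$. The *pivot number* $k(t)$ is the largest number of pivots of $t$ in any $S\subseteq\mathcal D$. The *load* of $i$ in $S$ is $\lambda_i(S):=\mu\{t: i\text{ is a pivot of }t\text{ in }S\}$. The system is *$\beta$-stable at $p$* if $\mathbb E\max_{i\in\mathcal D_x}\lambda_i(\mathcal D_x)\le\beta$ for all $x\in[p/2,p]$, an empty maximum being $0$.

Our working hypotheses are that $k(t)\le k$ for all $t$, and that the system is $\beta$-stable at the level observed. The first can often be checked from the design of the learner. It holds for:

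- $k$-nearest-neighbour rules with a fixed order for ties, and memory-based taggers in the style of Daelemans et al. (1996) that retrieve at most $k$ stored cases per sentence;
- any fixed model that reads $k$ passages, retrieved by rankings of the individual passages, even if each query depends on the earlier answers;
- rules that decide from the best-ranked $k$-tuple of training items, such as an analogy or a chain of $k$ links;
- one-pass perceptrons that make at most $k$ updates on every subsequence of a fixed ordering.

When several predictors are combined in any way, the pivot number is at most the sum of theirs. As for the second hypothesis, the loads add up to at most $k$, so $\beta$ is of order $k/|\mathcal D_p|$ when they are evenly spread.

### 3.3. The notational support

We replace the fitted power law by a fixed affine combination of observations.

**Definition 5.** Let $p\in(0,1)$, $\kappa\ge1$ and $J\in\mathbb N$. Let $Y_1,\dots,Y_J$ be observations of the curve at the levels
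$$p_j:=p\Big(\frac{J+j}{2J}\Big)^{1/\kappa}\in[p/2,p].$$
For $x\in(p,1]$, put $z_j:=1-(p_j/x)^\kappa$. The *learning trend* of level $p$, order $\kappa$ and size $J$ is
$$\hat{\mathcal A}(x):=\frac12+\sum_{j=1}^Jw_j\Big(Y_j-\frac12\Big),\qquad w_j:=(1-z_j^2)\prod_{l\ne j}\frac{z_l(1-z_lz_j)}{z_l-z_j}.$$

## 4. The abstract model

### 4.1. Correctness

In Theorems 1 to 3, the function $g:2^V\to[-1,1]$ has upward sensitivity at most $k$, and
$$q:=\frac1{26k},\qquad Q:=\frac1{4k+1}.$$
Note that $(Q/q)^{2/3}\ge(26/5)^{2/3}\ge3$. Without the conditioning, the first result is essentially Lemma 16 of Gopalan et al. (2016a).

**Theorem 1.** *Let $\mathcal F\subseteq2^V$ be nonempty and closed under taking subsets. Given $V_q\in\mathcal F$, the map $s\mapsto g(V_s)$ is constant on $[0,Q]$ with probability at least $3/4$.*

*Proof.* Put $V^i_s:=V_s\setminus\{i\}$, which does not depend on $u_i$. If the map is not constant, then some $i$ with mark $s\le Q$ is sensitive at $V^i_s$. Also, $V_q\in\mathcal F$ implies $V_q^i\in\mathcal F$. So the probability that the map is not constant and $V_q\in\mathcal F$ is at most
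$$\sum_i\int_0^Q\mathbb P\big(i\text{ sensitive at }V_s^i,\ V^i_q\in\mathcal F\big)\,ds=\frac1{1-Q}\int_0^Q\sum_i\mathbb P\big(u_i>Q,\ i\text{ sensitive at }V_s,\ V_q\in\mathcal F\big)\,ds.$$
At most $k$ elements are sensitive at $V_s$. The right-hand side is therefore at most $\frac{kQ}{1-Q}\,\mathbb P(V_q\in\mathcal F)=\frac14\,\mathbb P(V_q\in\mathcal F)$. $\blacksquare$

Call $B\subseteq V$ a *block* if $g(B)\neq g(\emptyset)$. Order the blocks by size, with ties broken by a fixed rule. Let $E_B$ be the event that $B$ is the first block contained in $V_q$. We next show that this first block is rarely large. The pruning step adapts the coding argument of Paturi, Pudlák and Zane (1997) to a function that has no clauses.

**Theorem 2.** *We have $\sum_B3^{|B|}\,\mathbb P(E_B)\le1/3$.*

*Proof.* We prune $V_Q$ as follows. Examine the elements with marks in $(q,Q]$ in decreasing order of mark, and remove each one unless its removal would change the value of $g$ on the current set. The resulting set $X$ satisfies $g(X)=g(V_Q)$. By Theorem 1 with $\mathcal F=2^V$, it is a block with probability at most $1/4$.

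Fix $A\subseteq V$. Let $C_A$ be the event that all marks outside $A$ exceed $q$ and that $g(A\cup V_s)$ is constant for $s\in[q,Q]$. Call $i\in A$ *firm* if
$$g\big((A\cup V_s)\setminus\{i\}\big)\neq g(A\cup V_s)\qquad\text{for all }s\in[q,Q],$$
and let $Z_A$ be the number of firm elements. The event $C_A$ and the set of firm elements depend only on the marks outside $A$.

Suppose that $C_A$ holds, that the firm elements have marks at most $Q$, and that the other elements of $A$ have marks at most $q$. By induction, the current set is $A\cup V_s$ when the element of mark $s$ is examined. Indeed, an element outside $A$ is removed because of $C_A$, while an examined element of $A$ is firm and is kept. Hence $X=A$, and so
$$\mathbb P(X=A)\ \ge\ \mathbb E\big[\mathbf 1_{C_A}\,q^{|A|}(Q/q)^{Z_A}\big]\ =\ \mathbb E\big[\mathbf 1_{\{V_q=A\}}\mathbf 1_{C_A}(Q/q)^{Z_A}\big].$$
Write $C$ and $Z$ for $C_A$ and $Z_A$ evaluated at $A=V_q$. Summing over all blocks $A$ gives
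$$\mathbb E\big[\mathbf 1_{\{V_q\text{ is a block}\}}\mathbf 1_C\,(Q/q)^Z\big]\le\tfrac14.\tag{1}$$

Now fix $B$ with $\mathbb P(E_B)>0$, and put $W:=V\setminus B$. No proper subset of $B$ is a block. Let $\mathcal F_B$ consist of the sets $U\subseteq W$ for which $B\cup U$ contains no block earlier than $B$. This family is nonempty and closed under taking subsets, and
$$E_B=\{B\subseteq V_q\}\cap\{W_q\in\mathcal F_B\}.\tag{2}$$
Let $H$ be the event that $g(B\cup W_s)$ is constant on $[0,Q]$. For $i\in B$, let $H_i$ be the same event for $g((B\setminus\{i\})\cup W_s)$. By (2) and Theorem 1, applied to $g_B$ and to $g_{B\setminus\{i\}}$, each of these events has probability at least $3/4$ given $E_B$. Therefore $\mathbb P(H_i\mid H\cap E_B)\ge2/3$.

On $H\cap E_B$, the set $V_q$ is a block and $C$ holds. If $H_i$ holds as well, then for $s\in[q,Q]$,
$$g(V_s\setminus\{i\})=g(B\setminus\{i\})=g(\emptyset)\neq g(B)=g(V_s),$$
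so $i$ is firm. Thus $\mathbb E[Z\mid H\cap E_B]\ge2|B|/3$. By Jensen's inequality, $E_B$ contributes at least
$$\tfrac34\,(Q/q)^{2|B|/3}\,\mathbb P(E_B)\ \ge\ \tfrac34\,3^{|B|}\,\mathbb P(E_B)$$
to the left-hand side of (1). The events $E_B$ are disjoint, and the result follows. $\blacksquare$

We can now run an induction in the manner of Håstad (1986), with the first block in the role of the first surviving clause.

**Theorem 3 (One-sided switching lemma).** *If $g:2^V\to[-1,1]$ has upward sensitivity at most $k$, then*
$$\sum_{T\subseteq V}|c_T(g)|\,(26k)^{-|T|}\le\frac32.$$

*Proof.* Put $h_g(U):=\sum_{T\subseteq U}|c_T(g)|$. This function is nondecreasing, and the sum to be bounded equals $\mathbb E\,h_g(V_q)$. We use induction on $|V|$, the case $V=\emptyset$ being immediate.

If $V_q$ contains no block, then $g$ is constant on its subsets and $h_g(V_q)=|g(\emptyset)|\le1$. Otherwise some $E_B$ occurs, with $B\neq\emptyset$. For $T_1\subseteq B$ and $T_2\subseteq W:=V\setminus B$, we have
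$$c_{T_1\cup T_2}(g)=\sum_{K\subseteq T_1}(-1)^{|T_1\setminus K|}c_{T_2}(g_K).$$
Hence $h_g(V_q)\le\sum_{K\subseteq T_1\subseteq B}h_{g_K}(W_q)$, where the sum runs over $3^{|B|}$ pairs $(K,T_1)$. By (2), Harris's inequality and the induction hypothesis, each term has expectation at most $3/2$ given $E_B$. Theorem 2 then gives
$$\mathbb E\,h_g(V_q)\le1+\tfrac32\sum_B3^{|B|}\,\mathbb P(E_B)\le\tfrac32.\qquad\blacksquare$$

The order $1/k$ of the radius is optimal. If $g$ indicates that $U$ meets each of $m$ disjoint sets of size $k$, then $\sum_T|c_T(g)|y^{|T|}=((1+y)^k-1)^m$, which is unbounded in $m$ once $y>2^{1/k}-1$.

Theorem 3 also applies at every point of a $\pm1$-valued function $f$ of ordinary sensitivity $s$. In terms of the noise operator, it gives $\|T_{1+1/(13s)}f\|_\infty\le3/2$. The weaker $L^2$ form of this inequality already implies the exponential Fourier tail bound of Gopalan et al. (2016b). For learning curves, the consequence is the following.

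**Theorem 4 (Shape).** *If $k(t)\le k$ for all $t$, then $|\mathcal A(x)-\frac12|\le\frac34$ for all $x\in\Omega_{41k}$.*

*Proof.* Fix $t$ and $S\subseteq\mathcal D$. The function $g(U):=2f_t(S\setminus U)-1$, for $U\subseteq S$, has upward sensitivity at most $k$. When each item of $S$ is kept independently with probability $\zeta$, the mean of $2f_t-1$ is
$$P_{t,S}(\zeta):=\sum_Tc_T(g)(1-\zeta)^{|T|}.$$
For $s\in(0,1]$, sampling in two stages gives $2\mathcal A(s\zeta)-1=\mathbb E\int P_{t,\mathcal D_s}(\zeta)\,d\mu(t)$. This is an identity of polynomials, so it holds for complex $\zeta$. By Theorem 3, $|\mathcal A(s\zeta)-\frac12|\le\frac34$ whenever $|\zeta-1|\le1/(26k)$.

It remains to write $x=w^{1/\kappa}$ in this form, where $\kappa=41k$ and $|w-1|<1$. If $|w|\le1$, take $s=|x|$. Then $|\zeta-1|\le|\arg x|<\pi/(82k)<1/(26k)$. If $|w|>1$, then $|w|<2$ and $\cos\arg w>|w|/2>1/2$, so $|\log w|^2\le(\ln2)^2+(\pi/3)^2<1.26^2$. Taking $s=1$, we get $|\zeta-1|\le e^{1.26/\kappa}-1\le1.3/\kappa<1/(26k)$. $\blacksquare$

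Neither the region nor the bound depends on the size of the data base. Classical interpolation with Blaschke products now turns them into a prediction.

**Theorem 5 (Correctness).** *Suppose that $k(t)\le k$ for all $t$, and let $p,\sigma\in(0,1)$. Let $\hat{\mathcal A}$ be the learning trend of level $p$, order $41k$ and size $J=\lceil\frac17\ln\frac1\sigma\rceil$. If the observations, however correlated, satisfy $\|Y_j-\mathcal A(p_j)\|_2\le\sigma$, then*
$$\|\hat{\mathcal A}(x)-\mathcal A(x)\|_2\le4\,\sigma^{(p/x)^{41k}/10}\qquad\text{for all }x\in(p,1].\tag{3}$$
*If the system is $\beta$-stable at $p$ and $0<k\beta<1$, then the accuracies $Y_j=\operatorname{Ac}(\mathcal D_{p_j})$ from a single scrambling qualify with $\sigma=\sqrt{k\beta}$. In that case,*
$$\|\hat{\mathcal A}(1)-\operatorname{Ac}(\mathcal D)\|_2\le4\,(k\beta)^{p^{41k}/20}.\tag{4}$$

*Proof.* Put $\kappa=41k$ and $r=(p/x)^\kappa$, so that $1-z_j=r(J+j)/(2J)$. By Theorem 4, the function $G(z):=\mathcal A(x(1-z)^{1/\kappa})-\frac12$ is bounded by $3/4$ on the unit disc. It is holomorphic there and continuous up to the boundary. Moreover, $G(0)=\mathcal A(x)-\frac12$ and $G(z_j)=\mathcal A(p_j)-\frac12$.

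Let $b(z):=\prod_j\frac{z_j-z}{1-z_jz}$, which has modulus $1$ on the unit circle. By the residue theorem,
$$G(0)-\sum_jw_jG(z_j)=\frac1{2\pi i}\oint_{|z|=1}\frac{b(0)\,G(z)}{z\,b(z)}\,dz.$$
Since $b(0)=\prod_jz_j\le e^{-3rJ/4}\le\sigma^{3r/28}$, the right-hand side has modulus at most $\frac34\sigma^{r/10}$.

To bound the weights, note that $1-z_lz_j\le2r$ and $|z_l-z_j|=r|l-j|/(2J)$. Hence
$$\sum_j|w_j|\le\sum_{j=1}^J\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}=8^{J-1}\frac{J^J}{J!}\le\frac{22^J}8.$$
By Minkowski's inequality, the errors in the observations contribute at most $\frac{22}8\sigma^{1-(\ln22)/7}\le\frac{11}4\sigma^{1/2}$. Adding the two contributions proves (3).

Finally, $|\operatorname{Ac}(S)-\operatorname{Ac}(S\setminus\{i\})|\le\lambda_i(S)$ and $\sum_i\lambda_i(S)\le k$. The Efron–Stein inequality gives
$$\operatorname{Var}\operatorname{Ac}(\mathcal D_{p_j})\le k\,\mathbb E\max_i\lambda_i(\mathcal D_{p_j})\le k\beta,$$
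which proves (4). $\blacksquare$

For example, let $k$ be fixed and suppose that $\beta\le|\mathcal D|^{-\gamma}$ for some fixed $\gamma>0$. Then the fraction $p=(\ln|\mathcal D|)^{-1/(42k)}$ gives an error that tends to zero. Items outside $\mathcal D_p$ are never used, so they need not be annotated. The same bound certifies the distance to the true final accuracy.

**Theorem 6 (Proximity criterion).** *Fix levels $0<x_1<\dots<x_L<1$, a threshold $\tau$ and $\delta\in(0,1)$. Suppose that the hypotheses of (4) hold at each $x_\ell$ with stability $\beta_\ell$, and let $\hat{\mathcal A}_\ell$ be the corresponding trend. Put*
$$\varepsilon_\ell:=4\sqrt{L/\delta}\,(k\beta_\ell)^{x_\ell^{41k}/20},$$
*and stop at the first $\ell$, if any, with $|\hat{\mathcal A}_\ell(1)-\operatorname{Ac}(\mathcal D_{x_\ell})|\le\tau-\varepsilon_\ell$. With probability at least $1-\delta$, both of the following hold:*

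1. *If the rule stops at $\ell$, then $|\operatorname{Ac}(\mathcal D)-\operatorname{Ac}(\mathcal D_{x_\ell})|\le\tau$.*
2. *It stops no later than any $\ell$ with $|\operatorname{Ac}(\mathcal D)-\operatorname{Ac}(\mathcal D_{x_\ell})|\le\tau-2\varepsilon_\ell$.*

*Proof.* By (4), Markov's inequality and a union bound, $|\hat{\mathcal A}_\ell(1)-\operatorname{Ac}(\mathcal D)|\le\varepsilon_\ell$ holds for all $\ell$ with probability at least $1-\delta$. Both claims then follow from the triangle inequality. $\blacksquare$

### 4.2. Robustness

We now allow a minority of test items to have large pivot numbers, without knowing which ones they are.

**Definition 6.** A *profile* is a nonincreasing function $\eta:\mathbb N\to(0,1]$. A system *obeys* $\eta$ if $\mu\{t:k(t)>K\}\le\eta(K)$ for all $K$. The profile is *predictable from* $p\in(0,1)$ if, for every $\varepsilon>0$, there exist $\sigma>0$, finitely many levels $x_j\le p$ and a function $\Phi$ with the following property. For every system obeying $\eta$, and all observations $Y=(Y_j)$ with $\|Y_j-\mathcal A(x_j)\|_2\le\sigma$, we have $\|\Phi(Y)-\mathcal A(1)\|_2\le\varepsilon$.

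Actual accuracies at levels in $[p/2,p]$ qualify with $\sigma=\sqrt{K\beta}+\eta(K)$, for any $K$. To see this, apply the variance bound above to the test items with $k(t)\le K$.

Put $\eta_n:=\eta(2^n)$ and $\Lambda_n:=\ln(1/\eta_n)$. Grouping terms into dyadic ranges shows that
$$\Sigma(\eta):=\sum_{K\ge1}\frac{\ln\ln(e/\eta(K))}{K^2}<\infty\quad\Longleftrightarrow\quad\sum_{n\ge1}2^{-n}\ln(1+\Lambda_n)<\infty.\tag{5}$$
Conditions of this iterated-logarithm type go back to Levinson (1940).

**Theorem 7 (Robustness).** *If $\Sigma(\eta)=\infty$, then $\eta$ is predictable from every $p\in(0,1)$, by an affine function of observations at levels in $[p/2,p]$.*

*Proof.* Divergence forces $\eta_n\to0$. Choose $n_0$ with $\eta_{n_0}\le\min(\varepsilon,1/6)$, and for $n>n_0$ put
$$d_n:=\frac1{41\cdot2^n}\max\Big(0,\ \ln\frac{\Lambda_n}{20\Lambda_{n-1}}\Big).$$
Summation by parts gives
$$\sum_{n_0<n\le n_1}2^{-n}(\ln\Lambda_n-\ln\Lambda_{n-1})\ \ge\ \frac12\sum_{n_0<n\le n_1}2^{-n}\ln\Lambda_n-2^{-n_0-1}\ln\Lambda_{n_0}.$$
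So $\sum_nd_n=\infty$ by (5). Choose $n_1$ with $\sum_{n_0<n\le n_1}d_n\ge\ln(1/p)$, and set $\sigma:=\eta_{n_1}$.

For $a\in[p,1]$, let $\mathsf P(n,a)$ be the following statement: for each $x\in[p/2,a]$, some affine function of finitely many observations estimates $\mathcal A(x)$ with error at most $\eta_n$, for all systems obeying $\eta$. The statement $\mathsf P(n_1,p)$ holds trivially. It suffices to show that $\mathsf P(n,a)$ implies $\mathsf P(n-1,\min(1,ae^{d_n}))$ for $n>n_0$, since iterating then gives $\mathsf P(n_0,1)$.

Only the levels $x>a$ need attention, so we may assume $d_n>0$ and $a<1$. Replace $f_t$ by $0$ whenever $k(t)>2^n$. The new system has pivot numbers at most $2^n$, and its curve is within $\eta_n$ of $\mathcal A$ on $[0,1]$. The estimates provided by $\mathsf P(n,a)$ are observations of this curve with error at most $2\eta_n$.

Apply (3) to them at level $a$. For $a<x\le\min(1,ae^{d_n})$ we have $r:=(a/x)^{41\cdot2^n}\ge20\Lambda_{n-1}/\Lambda_n$. The error in estimating $\mathcal A(x)$ is therefore at most
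$$4(2\eta_n)^{r/10}+\eta_n\le6\,\eta_n^{r/10}\le6\,\eta_{n-1}^2\le\eta_{n-1}.\qquad\blacksquare$$

## 5. The testing frame

To test whether these guarantees can be improved, we use a lexicon in which learning a word requires several items at once.

**Definition 7.** In a *grouped lexicon*, the test items are words $1,\dots,M$ with weights $\mu(t)$. The data base is partitioned into groups. Each item records the name and size of its group, its position in the group, and a residue modulo $M+1$. A group *spells* the sum of its residues. The score $f_t(S)$ is $1$ if $S$ contains a complete group spelling $t$, and $0$ otherwise. A word has *type* $(k,m)$ if it is spelled by exactly $m$ groups, all of size $k$.

A word of type $(k,m)$ has pivot number at most $k$, and its mean score at level $x$ is
$$H_{k,m}(x):=1-(1-x^k)^m.$$
Each item is a pivot for at most one word, so the system is $\beta$-stable at every level with $\beta=\max_t\mu(t)$. Replacing each word by many lighter words of the same type makes $\beta$ arbitrarily small and leaves the curve unchanged. These systems provide a converse to Theorem 4.

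**Theorem 8.** *Let $F$ be holomorphic on $\Omega_k$ and real on the real axis, with $|F'|\le\varepsilon$ and $F(x)\to0$ as $x\downarrow0$. Then $F=\sum_{m\ge1}a_mH_{k,m}$ on $(0,1]$, with real coefficients satisfying $\sum_m|a_m|\le\pi\varepsilon$.*

*Proof.* Write $G(z):=F((1-z)^{1/k})=\sum_m\gamma_mz^m$. Then $|G'(z)|\le\frac\varepsilon k|1-z|^{1/k-1}$. For $|\vartheta|\le\pi$ and $0\le\rho<1$, we have $|1-\rho e^{i\vartheta}|\ge|\vartheta|/\pi$. Hardy's inequality gives
$$\sum_{m\ge1}|\gamma_m|\le\frac\varepsilon k\int_0^\pi(\vartheta/\pi)^{1/k-1}d\vartheta=\pi\varepsilon.$$
Letting $z\uparrow1$ shows that $\sum_{m\ge0}\gamma_m=0$. Since $F(x)=G(1-x^k)$, we may take $a_m=-\gamma_m$. $\blacksquare$

## 6. The limits of prediction

### 6.1. The quantitative study

The first lower bound applies to every method, including those that know the learner and read the annotated portion. It combines additive secret sharing with the moment-matching technique used for counting distinct elements (Wu and Yang, 2018). The placement of nodes at the squares follows an idea of Borwein, Erdélyi and Kós (1999).

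**Theorem 9.** *Let $k,M\in\mathbb N$ and $0<p^k\le1/4$. Consider grouped lexicons with $M$ words of equal weight and $R$ groups, all of size $k$. These have pivot numbers at most $k$ and are $(1/M)$-stable. If $R$ is large enough, every estimator of $\operatorname{Ac}(\mathcal D)$ based on $\mathcal D_p$ and its marks has, on one of these data bases, mean absolute error at least $\frac1{72}(2M)^{-160p^k}$.*

*Proof.* Put $r=p^k$. For a polynomial $G$, let $\|G\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative. We first construct a real polynomial $G$ with
$$G(1)=0,\quad\|G\|\le1,\quad\Delta:=G(0)\ge\tfrac1{18}(2M)^{-160r},\quad\|G(1-r+rz)\|\le\frac\Delta{2M}.\tag{6}$$

If $r>1/160$, take $G=((1-z)/2)^L$ with $L=\lceil\log_2(2M)\rceil$. Then $\Delta=2^{-L}\ge1/(4M)$, and the last norm in (6) equals $r^L\le4^{-L}\le\Delta/(2M)$.

If $r\le1/160$, let $J:=\lfloor1/(16r)\rfloor\ge10$, so that $J-\ln18\ge1/(25r)$. Lagrange interpolation at the $J+1$ nodes $\mathcal N:=\{2\}\cup\{1^2,\dots,J^2\}$ gives weights $v_m$ with $P(0)=\sum_{m\in\mathcal N}v_mP(m)$ for every polynomial $P$ of degree at most $J$. They satisfy
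$$|v_{j^2}|=\frac2{|j^2-2|}\prod_{l\le J,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac2{|j^2-2|}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac4{|j^2-2|}.$$
Hence $\sum_j|v_{j^2}|\le8$. The weights add up to $1$, so $|v_2|\le9$. Define
$$G_1(z):=\frac1{18}\Big(1-\sum_{m\in\mathcal N}v_mz^m\Big)=\sum_m\gamma_mz^m.$$
Then $\|G_1\|\le1$, and $\sum_m\gamma_m\binom ml=0$ for $0\le l\le J$. For $l>J$ and $m\le J^2$, we have $\binom ml\le(eJ)^l$. Expanding in powers of $r(z-1)$ gives
$$\|G_1(1-r+rz)\|\le\sum_{l>J}(2erJ)^l\le\sum_{l>J}e^{-l}\le e^{-J}.$$
Take $G=G_1^L$ with $L=\lceil25r\ln(2M)\rceil$. Then $\Delta=18^{-L}\ge\frac1{18}(2M)^{-73r}$ and $(18e^{-J})^L\le1/(2M)$. This proves (6).

By (6), the coefficient sequence of $G$ is a difference $\nu^+-\nu^-$ of two probability distributions on $\{0,\dots,\deg G\}$. For each sign, draw a data base as follows:

1. Draw $m_1,\dots,m_M$ independently from $\nu^\pm$, and put $m_0:=R-\sum_{t\ge1}m_t$.
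2. Assign the value $t$ to $m_t$ of the groups, for $t=0,\dots,M$, uniformly at random.
3. In each group, draw the residues uniformly subject to their sum being the assigned value.

The mean of $\operatorname{Ac}(\mathcal D)$ is $1-\nu^\pm(0)$, so the two means differ by $\Delta$.

Let $n_t$ be the number of complete groups in $\mathcal D_p$ that spell $t$. Given $(n_0,\dots,n_M)$, the complete groups and their values are arranged uniformly. The visible residues of incomplete groups are independent and uniform. So the conditional law of everything observed is the same for both signs, and it suffices to compare the laws of the counts.

Given the multiplicities, the $n_t$ are independent with laws $\mathrm{Bin}(m_t,r)$. For $t\ge1$, the generating functions of $n_t$ under the two signs differ by $G(1-r+rz)$. The two laws of $(n_1,\dots,n_M)$ are therefore at total variation distance at most $\frac M2\cdot\frac\Delta{2M}=\frac\Delta4$. Since $R-m_0\le M\deg G$, the law $\mathrm{Bin}(m_0,r)$ is within $\Delta/8$ of $\mathrm{Bin}(R,r)$ for all possible $m_0$, once $R$ is large. The total distance is thus at most $\Delta/2$.

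We may assume that the estimator takes values in $[0,1]$. Its two means then differ by at most $\Delta/2$. Under one of the signs its mean absolute error is at least $\Delta/4$, and hence the same holds on some data base. $\blacksquare$

For fixed $k$ and $\beta\to0$, the error thus tends to zero when $p^{41k}\ln(1/\beta)\to\infty$. It stays bounded away from zero when $p^k\ln(1/\beta)=O(1)$. In particular, the logarithmic horizon known for vocabulary growth does not extend to all learners with $k\ge2$.

### 6.2. The study of robustness

Finally, the condition in Theorem 7 is necessary, even for curves that satisfy the hypotheses on shape of Vilares et al. (2017).

**Theorem 10.** *Let $\Sigma(\eta)<\infty$ and $p\in(0,1)$. There is $c>0$ such that, for all $\sigma,\beta>0$, there exist two $\beta$-stable grouped lexicons obeying $\eta$ whose curves $\mathcal A^\pm$ are strictly increasing and concave, and satisfy*
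$$|\mathcal A^+-\mathcal A^-|\le\sigma\ \text{ on }[0,p],\qquad|\mathcal A^+(1)-\mathcal A^-(1)|\ge c.$$
*Consequently, a profile is predictable from $p$ if and only if $\Sigma(\eta)=\infty$.*

*Proof.* Put $\xi_0:=0$ and $\xi_{n-1}:=2^n(4n+\Lambda_n)$ for $n\ge2$. Let $\theta:=4\cdot2^{-n}$ on $[\xi_{n-1},\xi_n)$, for $n\ge1$. By (5),
$$\int_1^\infty\theta(\xi)\frac{d\xi}\xi\le4\sum_{n\ge1}2^{-n}\ln\xi_n<\infty.$$
Let $\psi$ be given by Ingham's theorem with $l=\ln(1/p)$. The function $F(x):=x\,\psi(\ln x)$ vanishes on $(0,p]$, and $F(1)\ne0$. Define
$$F_n(x):=\frac1{2\pi}\int_{\xi_{n-1}\le|\xi|<\xi_n}\hat\psi(\xi)\,x^{1+i\xi}\,d\xi.$$
Each $F_n$ is holomorphic on $\Omega_{2^n}$, real on the real axis, and tends to $0$ as $x\downarrow0$. On $\Omega_{2^n}$ we have $|x^{i\xi}|\le e^{2|\xi|/2^n}$, and therefore
$$|F_n'(x)|\le\frac1\pi\int_{\xi_{n-1}}^\infty(1+\xi)\,e^{-2\xi/2^n}d\xi\le4^ne^{-\xi_{n-1}/2^n}.$$
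For $n\ge2$, this is at most $8^{-n}\eta_n$. The same estimate shows that $\hat\psi$ is integrable, so $F=\sum_nF_n$ on $(0,1]$ by Fourier inversion. Apply Theorem 8 to each $F_n$, and multiply $\psi$ by a small positive constant. We obtain
$$F=\sum_{n,m\ge1}a_{n,m}H_{2^n,m},\qquad\sum_m|a_{n,m}|\le\frac{8^{-n}\eta_n}{10}.$$
Set $c:=|F(1)|/2$. Keep finitely many terms, so that the moduli of the discarded coefficients add up to at most $\min(\sigma,c)$.

To obtain concavity, we use the following fact. For $k\ge2$ and $m\ge1$, put $y:=m^{-1/k}$ and $m':=\lceil1/(2y)\rceil+1$. Then $H_{k,m}+8k^2H_{1,m'}$ is concave on $[0,1]$. Indeed, for $x<1$,
$$H_{k,m}''(x)=mk\,x^{k-2}(1-x^k)^{m-2}\big[(k-1)(1-x^k)-(m-1)k\,x^k\big].$$
This is at most $0$ for $x\ge y$, and at most $mk^2y^{k-2}=k^2/y^2$ for $x<y$. The function $H_{1,m'}$ is concave, and for $x<y$ Bernoulli's inequality gives
$$-H_{1,m'}''(x)=m'(m'-1)(1-x)^{m'-2}\ge\frac1{8y^2}.$$

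We now build the two systems. For each retained term, the system of sign $\pm$ has a word of type $(2^n,m)$ with weight $\max(\pm a_{n,m},0)$. Both systems also have a word of the corresponding type $(1,m')$ with weight $8\cdot4^n|a_{n,m}|$. In each system these weights add up to less than $1$, and the remainder goes to a word spelled by no group.

Both curves are strictly increasing and concave. Their difference is the retained part of $F$, which gives the two inequalities in the statement. The words with pivot number above $K$ have total weight at most $\sum_{2^n>K}8^{-n}\eta_n\le\eta(K)$, so both systems obey $\eta$. Splitting the words makes them $\beta$-stable.

The exact values of $\mathcal A^+$ on $[0,p]$ are admissible observations of both systems, so any $\Phi$ has error at least $c/2$ on one of them. Together with Theorem 7, this proves the equivalence. $\blacksquare$

The answer does not depend on $p$. For $\eta(K)=\exp(-e^{K})$, the first one percent of the curve, measured precisely enough, determines the final accuracy to any tolerance. For $\eta(K)=\exp(-e^{\sqrt K})$, the first ninety-nine percent does not. This dichotomy concerns methods that see only the curve. If the pivot numbers of individual test items are known, the items with large values can be set aside and Theorem 5 applied to the rest.

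## 7. Conclusions

A learning curve can be predicted without assuming its form, provided that each prediction hinges on few training items and each item affects few predictions. Under these hypotheses we obtain an explicit extrapolation formula, a certified proximity criterion and the horizon $(\ln1/\beta)^{\Theta(1/k)}$. We also obtain the exact limit to which the first hypothesis can be relaxed for methods that use only the curve.

These are worst-case results, and their constants are too large to give useful intervals on present-day corpora. They do not cover learners in which a close decision can turn on any one of very many items, as may happen in maximum entropy taggers. Theorem 10 shows that monotonicity and concavity cannot supply a guarantee for such learners, so some other structure will be needed. The exact order of the petal also remains open. Our bounds place it between $k$ and $41k$.

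## References

Borwein, P., Erdélyi, T., Kós, G., 1999. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., Stemmer, U., 2022. Monotone learning. *COLT*.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. *J. Mach. Learn. Res.* 2.

Brown, H.J., Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* 56.

Cortes, C., Jackel, L.D., Solla, S.A., Vapnik, V., Denker, J.S., 1994. Learning curves: asymptotic values and rate of convergence. *NIPS* 6.

Daelemans, W., Zavrel, J., Berck, P., Gillis, S., 1996. MBT: a memory-based part of speech tagger-generator. *Workshop on Very Large Corpora*.

Devroye, L., Wagner, T., 1979. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory* 25.

Duren, P., 1970. *Theory of $H^p$ Spaces*. Academic Press.

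Efron, B., Stein, C., 1981. The jackknife estimate of variance. *Ann. Statist.* 9.

Gärtner, B., Welzl, E., 2001. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25.

Good, I.J., Toulmin, G.H., 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Gopalan, P., Nisan, N., Servedio, R., Talwar, K., Wigderson, A., 2016a. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. *ITCS*. arXiv:1508.02420.

Gopalan, P., Servedio, R., Tal, A., Wigderson, A., 2016b. Degree and sensitivity: tails of two distributions. arXiv:1604.07432.

Harris, T.E., 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Håstad, J., 1986. Almost optimal lower bounds for small depth circuits. *STOC*.

Huang, H., 2019. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.* 190.

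Hutter, M., 2021. Learning curve theory. arXiv:2102.04074.

Ingham, A.E., 1934. A note on Fourier transforms. *J. London Math. Soc.* 9.

Kolachina, P., Cancedda, N., Dymetman, M., Venkatapathy, S., 2012. Prediction of learning curves in machine translation. *ACL*.

Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. *NeurIPS*.

Levinson, N., 1940. *Gap and Density Theorems*. American Mathematical Society.

Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. *PNAS* 113.

Paturi, R., Pudlák, P., Zane, F., 1997. Satisfiability coding lemma. *FOCS*.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Provost, F., Jensen, D., Oates, T., 1999. Efficient progressive sampling. *KDD*.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. *BIT* 60.

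Valiant, G., Valiant, P., 2016. Instance optimal learning of discrete distributions. *STOC*.

Viering, T., Loog, M., 2023. The shape of learning curves: a review. *IEEE Trans. Pattern Anal. Mach. Intell.* 45.

Vilares, M., Darriba, V.M., Ribadas, F.J., 2017. Modeling of learning curves with applications to POS tagging. *Computer Speech and Language* 41. arXiv:2402.02515.

Wang, Z., Xu, X., 2027. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

Wu, Y., Yang, P., 2018. Sample complexity of the distinct elements problem. *Math. Stat. Learn.* 1.
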